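\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[thm]{\bf Remark}
\numberwithin{equation}{section}

\renewcommand{\P}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\tB}{\widetilde{B}}
\newcommand{\lam}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{Universality for eigenvectors of random Hermitian matrices with a smooth density}
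\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a real symmetric or complex Hermitian $n\times n$ random matrix on the
event that its norm is bounded. We assume only that its density is $e^{-nV}$,
where the Hessian of $V$ is bounded on a slightly larger ball of the operator
norm. This includes matrix models with external source and, when all norms are
bounded, multi-matrix models at any coupling. For every index in the bulk,
defined by a condition on macroscopic eigenvalue spacings, we prove optimal
delocalization, eigenstate thermalization with the optimal error $n^{-1/2}$, and
Gaussian fluctuations. We also prove that $o(n^{1/3})$ consecutive bulk
eigenvectors are, in total variation, a uniformly random basis of their span.
The exponent $1/3$ is sharp.
\end{abstract}

\section{Introduction}

The universality conjecture for random matrices has an eigenvector half. It says
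that a bulk eigenvector behaves like a Gaussian vector whose covariance is fixed
by macroscopic data. In physics it takes the form of the eigenstate
thermalization hypothesis of Deutsch and Srednicki \cite{De,Sr}: written in the
eigenbasis, an observable is a regular function of the energy on the diagonal,
plus Gaussian noise of size $n^{-1/2}$. The usual explanation, made explicit by
Foini and Kurchan \cite{FK}, is that rotating nearby eigenvectors among
themselves should not change the law of the eigenbasis.

For the Wigner matrix with external source $n^{-1/2}X_n+A_n$, local laws were
studied by Tran \cite{Tr} and by O'Rourke and Vu \cite{OV}, who also proved
delocalization. Much more is now known for matrices with independent entries.
Optimal delocalization is proved in \cite{BL1}. Eigenvector entries were shown to
be Gaussian under moment matching in \cite{KY,TV}, and by dynamical methods in
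\cite{BY,Be,MY}. Thermalization with error $n^{-1/2+\eps}$ was proved for Wigner
matrices in \cite{CES1}, in Hilbert--Schmidt form in \cite{CEH}, with an external
source in \cite{CEHK}, and with a variance profile in \cite{ER}. Its Gaussian
fluctuations are treated in \cite{CES2,BL2,CEHK}. Delocalization is also known
when the correlations between entries decay \cite{EHR}. Recently, Gaussianity of
eigenvectors has become an input for eigenvalue universality \cite{HHW}.

These proofs use the independence, or weak dependence, of the entries. In this
paper we derive the eigenvector conjecture in the bulk, together with the
rotation invariance that is meant to explain it, from one analytic assumption on
the joint law. Our starting point is the approach of \cite{Tr}, where the entries
enter through the Poincar\'e and log-Sobolev inequalities. Those inequalities
alone say nothing about eigenvectors, since a deterministic matrix satisfies
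them. We assume instead that the log-density is smooth, and deduce a
concentration inequality for the eigenvectors given all the eigenvalues.

Let $\cH_n$ be the space of real symmetric ($\beta=1$, $\F=\mathbb R$) or complex
Hermitian ($\beta=2$, $\F=\mathbb C$) matrices. Let $\mathbb U(n)$ be the
orthogonal or the unitary group accordingly. We write $\|X\|$ for the operator
norm, $|X|=(\Tr X^*X)^{1/2}$ for the Hilbert--Schmidt norm, and $\|X\|_1$ for the
trace norm. Fix $L,R\ge1$. Throughout, $W=W_n$ is a random element of $\cH_n$
which satisfies the following condition.

\medskip
\noindent{\bf Condition ${\bf C_1}$:} {\it $W$ has a density $p$. On the ball
$\{\|H\|<R+1\}$ we have $p=e^{-nV}$, where $V$ is $C^2$ and
\[
 \big|\nabla^2V(H)[X,X]\big|\le L|X|^2\qquad\text{for all }X\in\cH_n .
\]}

No independence, invariance or convexity is assumed. Here are three examples.
\begin{itemize}
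\item The external source model with density proportional to
$\exp(-n\Tr(\psi(H)-AH))$, for any confining $\psi\in C^2$ and any $A\in\cH_n$.
\item The matrix $n^{-1/2}X_n+A_n$, where the entries of $X_n$ have a joint
density whose logarithm has bounded Hessian. This covers Wigner matrices with
such atom distributions. It also covers Gaussian entries with covariance bounded
below, with no decay of correlations.
\item One matrix of a model with density proportional to
$\exp(-n\Tr\mathcal P(W^{(1)},\dots,W^{(m)}))$, where $\mathcal P$ is any
self-adjoint polynomial. We condition on the other matrices and work on the event
that their norms are at most $R$. See \cite{GM} for norm bounds in such models.
\end{itemize}

Write $W=U\Lambda U^*$. Here $\Lambda$ is diagonal with entries
$\lam_1\le\dots\le\lam_n$, and the columns $u_1,\dots,u_n$ of $U$ carry
independent uniform signs or phases. For a set of indices $J$ let
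$P_J=\sum_{j\in J}u_ju_j^*$, and let $M_J$ denote the $J\times J$ block of a
matrix $M$. A {\it window} is a set of consecutive indices.

\begin{defn}[Bulk index]
For $0<\delta<\kappa<1/2$, let $\cR_i(\kappa,\delta)$ be the event that
$\|W\|\le R$, that $\kappa n<i\le(1-\kappa)n$, and that
\[
 |\lam_j-\lam_i|\le\frac{|j-i|}{\kappa n}\qquad\text{whenever }
 \delta n\le|j-i|\le\kappa n .
\]
\end{defn}

We fix $\kappa$ and write $\cR_i=\cR_i(\kappa,\delta_0)$. The constant
$\delta_0=\delta_0(\kappa,L,R)>0$ is chosen in Proposition \ref{spacing} and does
not depend on $n$, so the condition is macroscopic. Suppose that
$\P(\|W\|\le R)\to1$, and that the empirical spectral distribution converges to a
measure whose density is bounded below near a compact interval. Then for small
$\kappa$, with probability tending to one, $\cR_i$ holds for {\it every} $i$ with
$\lam_i$ in that interval.

Even without a limit, $\|W\|\le R$ implies that $\cR_i$ holds for all but
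$(4R+2)\kappa n+1$ indices. Indeed, the indices $i$ having some $j>i$ with
$\lam_j-\lam_i>(j-i)/(\kappa n)$ can be covered greedily by disjoint intervals
$[i,j)$ of this kind. Their total length is at most $2R\kappa n$. The case $j<i$
is symmetric.

\begin{defn}[Observable]
An observable is a map $B:\{\|H\|\le R\}\to\cH_n$ with $\|B(H)\|\le1$ and
$|B(H)-B(H')|\le|H-H'|$. We write $\tB=U^*B(W)U$, so that
$\tB_{ij}=u_i^*B(W)u_j$.
\end{defn}

A deterministic matrix of norm at most one is an observable. So is any
self-adjoint polynomial in the matrices of a multi-matrix model, after division
by a constant. In the next two theorems $C,c>0$ depend only on $\kappa,L,R$, and
$n$ is large. Our main results are the following.

\begin{thm}[Delocalization and thermalization]\label{eth}
Assume Condition ${\bf C_1}$. Let $w\in\F^n$ be a deterministic unit vector, let
$B$ be an observable, and let $j\ne i$ and $t>0$. On $\cR_i$, outside an event of
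probability $Ce^{-ct^2}$,
\begin{equation}\label{eth1}
 |w^*u_i|\le\frac t{\sqrt n},\qquad |\tB_{ij}|\le\frac t{\sqrt n},\qquad
 |\tB_{ii}-\tB_{jj}|\le C|\lam_i-\lam_j|+\frac t{\sqrt n}.
\end{equation}
If $B\in\cH_n$ is deterministic and $|j-i|\le\delta_0n$, the last two bounds hold
with their right sides multiplied by $|B|/\sqrt n$, outside an event of
probability $Ce^{-ct}$.
\end{thm}

In particular $\|u_i\|_\infty\le C\sqrt{\log n/n}$ with high probability on
$\cR_i$. Together with Proposition \ref{spacing}, the theorem also shows that
$\tB_{ii}$ is within $C\log n/\sqrt n$ of the microcanonical average over any
window of at most $\sqrt n$ indices containing $i$. The rates in \eqref{eth1} are
those of the GOE and GUE.

\begin{thm}[Local rotation invariance]\label{haar}
Assume Condition ${\bf C_1}$. Let $J\ni i$ be a window of $\ell\ge\log n$
indices. Let $\Gamma$ be an independent Haar element of $\mathbb U(\ell)$, acting
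on the columns indexed by $J$. Then for every measurable $F$ with $|F|\le1$,
\begin{equation}\label{tv}
 \Big|\E\,\one_{\cR_i}\big[F(\lam,U)-F(\lam,U\Gamma)\big]\Big|
 \le C\Big(\frac{\ell^3}{n}\Big)^{1/2}.
\end{equation}
The threshold is sharp. If $\ell/n^{1/3}\to\infty$ and $\ell\le n/4$, there are
Gaussian matrices with a deterministic external source for which the total
variation distance between $(\lam,U)$ and $(\lam,U\Gamma)$ tends to one, with
$i=\lfloor n/2\rfloor$ and $\P(\cR_i)\to1$.
\end{thm}

A window shorter than $\log n$ inherits \eqref{tv} from a window of length
$\lceil\log n\rceil$ containing it, with twice the bound for that window.

\begin{thm}[Gaussian fluctuations]\label{gauss}
Assume Condition ${\bf C_1}$ with $L,R$ independent of $n$, and fix $m\ge1$. The
objects $i,w,B,J$ below may depend on $n$. In each statement, laws are
conditional on all the eigenvalues, and weak convergence holds in probability on
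$\cR_i$.

(i) Let $w$ be a deterministic unit vector. Let $J\ni i$ be any window with
$|J|\to\infty$ and $|J|=o(n)$. Then
\[
 \Big(\frac{\sqrt{|J|}\;u_{i+a}^*w}{|P_Jw|}\Big)_{0\le a<m}
\]
converges to a standard Gaussian vector in $\F^m$.

(ii) Let $B$ be an observable, and let $J=\{i,\dots,i+\ell-1\}$ with
$\log n\le\ell=o(n^{1/3})$. Put $b=\ell^{-1}\Tr\tB_J$ and
$\sigma=\sqrt n\,|\tB_J-b|/\ell$. Then $\sigma$ is bounded in probability, and
the pair formed by $\sigma$ and the upper left $m\times m$ corner of
$\sqrt n(\tB_J-b)$ has asymptotically the law of $(\sigma,\sigma G)$. Here $G$ is
an independent GOE or GUE matrix with off-diagonal variance one.
\end{thm}

The window in (i) may be almost macroscopic, so global laws determine the
variance.

\begin{cor}\label{porter}
Assume Condition ${\bf C_1}$ with fixed $L,R$, and $\P(\|W\|\le R)\to1$. Suppose
that $\frac1n\sum_j\delta_{\lam_j}$ and $\sum_j|u_j^*w|^2\delta_{\lam_j}$ converge
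weakly in probability to deterministic measures $\mu$ and $\mu^w$. Suppose these
have continuous densities $\rho$ and $\rho^w$ near $E$, with $\rho(E)>0$. If
$i/n\to\mu((-\infty,E])$, then $\sqrt n\,u_i^*w$ converges to a centered Gaussian
variable in $\F$ of variance $\rho^w(E)/\rho(E)$.
\end{cor}

\begin{remark}
To our knowledge, thermalization and Gaussianity were not known for external
source models with a general potential, or for multi-matrix models at arbitrary
coupling. Theorem \ref{haar} appears to be new even for the GUE with an external
source. On the other hand, Condition ${\bf C_1}$ excludes discrete entries, and
we say nothing about edges or cusps. The normalizations in Theorem \ref{gauss}
are in general random.
\end{remark}

The paper is organized as follows. In Section 2 we show that the force
$\nabla V(W)$ is almost a scalar on a small macroscopic window around a bulk
index. The main point is that exchanging two eigenvectors cannot lower the energy
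by much. In Section 3 we deduce that the curvature of the group dominates the
potential on such a window, which gives concentration. Section 4 proves Theorem
\ref{eth}, and Section 5 proves the remaining results.

We say that $\mathcal E$ holds {\it with exponentially high probability on}
$\mathcal A$ if $\P(\mathcal A\setminus\mathcal E)\le e^{-cn}$ for large $n$. We
often use that the unit sphere of $\F^k$ has a $1/4$-net of at most $81^k$
points, and that $\|M\|\le2\max|x^*Mx|$ over this net for $M\in\cH_k$.

\section{Fluctuation of the force}

Let $\cB=\{\|W\|\le R\}$. On $\cB$ define
\[
 Z=U^*\nabla V(W)U,\qquad \phi_j=L\lam_j-Z_{jj}.
\]
By Weyl's formula, the density of $(\lam,U)$ with respect to Lebesgue and Haar
measure is proportional to
\begin{equation}\label{weyl}
 \prod_{j<l}(\lam_l-\lam_j)^\beta\;p(U\Lambda U^*),\qquad \lam_1<\dots<\lam_n .
\end{equation}
On $\cB$, as long as $\|W+UXU^*\|<R+1$, Condition ${\bf C_1}$ gives
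\begin{equation}\label{taylor}
 \big|V(W+UXU^*)-V(W)-\Tr ZX\big|\le\tfrac L2|X|^2 .
\end{equation}
The first three lemmas combine \eqref{taylor} with three changes of variables.

\begin{lem}\label{norm}
With $K=L+50$ we have $\P(\cB,\ \|Z\|>K)\le e^{-n}$.
\end{lem}

\begin{proof}
For a unit vector $x$, translation by $\pm\frac12xx^*$ gives
\[
 1\ge\int_{\|H\|\le R}p(H\pm\tfrac12xx^*)\,dH
 \ge\E\,\one_\cB\exp\Big(\mp\frac n2x^*\nabla V(W)x-\frac{nL}8\Big).
\]
By Markov's inequality and the net, the probability in question is at most
$2\cdot81^ne^{nL/8-nK/4}\le e^{-n}$.
\end{proof}

\begin{lem}[Exchange inequality]\label{swap}
Let $\Gamma\in\mathbb U(n)$ be deterministic and let
$X=\Gamma\Lambda\Gamma^*-\Lambda$. For $t>0$,
\[
 \P\Big(\cB,\ \Tr ZX+\frac L2|X|^2<-\frac tn\Big)\le e^{-t}.
\]
\end{lem}

\begin{proof}
Condition on $\lam$. By \eqref{weyl} and the invariance of Haar measure, the
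ratio $p(U\Gamma\Lambda\Gamma^*U^*)/p(U\Lambda U^*)$ has mean one. By
\eqref{taylor} it exceeds $e^t$ on the stated event.
\end{proof}

The next lemma is an exponential form of the loop equation of \cite{Jo}. For
$\im z>0$ put
\[
 g_j=\frac1{\lam_j-z},\quad s=\frac1n\sum_jg_j,\quad v=\im s,\quad
 q=\frac1n\sum_jZ_{jj}g_j,\quad Q=\frac\beta2s^2+q .
\]

\begin{lem}\label{loop}
Let $0<\tau\le1/4$ and $1/(\tau n)\le\eta_*\le1$. On $\cB$, outside an event of
probability $Cn^{10}e^{-(\tau n\eta_*)^2}+e^{-n}$, we have
\[
 |Q(z)|\le C\tau(1+v(z))^2\qquad\text{for all }|\re z|\le R+1,\quad
 \eta_*\le\im z\le1 .
\]
Here $C$ depends only on $L,R$.
\end{lem}

\begin{proof}
Fix $z$ with $\im z=\eta$, and $\alpha\in\{\pm1,\pm\ii\}$. Let
$f(x)=\tau\eta^2\re(\alpha/(x-z))$, so that $|f|,|f'|\le1/4$. Let $f_{jl}$ be the
divided difference of $f$ at $\lam_j,\lam_l$, with $f_{jj}=f'(\lam_j)$. In
\eqref{weyl} substitute $\lam_j\mapsto\lam_j+f(\lam_j)$, keeping $U$ fixed. By
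\eqref{taylor} and $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, we get
$\E\one_\cB e^{\mathcal L-\mathcal V}\le1$, where
\begin{align*}
 \mathcal L&=\beta\sum_{j<l}f_{jl}+\sum_jf_{jj}-n\sum_jZ_{jj}f(\lam_j)
 =-\tau(n\eta)^2\re\Big[\alpha\Big(Q+\frac{2-\beta}{2n}s'\Big)\Big],\\
 \mathcal V&=\sum_{j,l}f_{jl}^2+\frac{nL}2\sum_jf(\lam_j)^2
 \le(\tau n\eta)^2(v^2+Lv).
\end{align*}
We used $f_{jl}=-\tau\eta^2\re(\alpha g_jg_l)$ and $\sum_j|g_j|^2=nv/\eta$.
Outside probability $4e^{-(\tau n\eta)^2}$ we have
$\mathcal L\le\mathcal V+(\tau n\eta)^2$ for all four values of $\alpha$. Since
$|s'|/n\le v/(n\eta)\le\tau v$, this is the claim at $z$.

When $\|Z\|\le K$, the functions $Q$ and $v$ are $Cn^3$-Lipschitz on the domain.
A union bound over a grid of mesh $n^{-5}$ finishes the proof.
\end{proof}

\begin{lem}\label{apriori}
There is $C_0=C_0(L)\ge1$ with the following property. For each fixed
$\eta\in(0,1]$, with exponentially high probability on $\cB$, every $l$ satisfies
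\begin{equation}\label{logsum}
 \frac1n\sum_j\frac{(\phi_j-\phi_l)(\lam_j-\lam_l)+\eta^2}
 {(\lam_j-\lam_l)^2+\eta^2}\le C_0 ,
\end{equation}
all terms of this sum are nonnegative, and
\begin{equation}\label{wegner}
 |j-l|\le C_0n\big(|\lam_j-\lam_l|+\eta\big)\qquad\text{for all }j .
\end{equation}
\end{lem}

\begin{proof}
If $\Gamma$ is the transposition of $j$ and $l$, then
$\Tr ZX+\frac L2|X|^2=(\phi_j-\phi_l)(\lam_j-\lam_l)$. So Lemma \ref{swap} with
$t=n\eta^2$ gives the nonnegativity.

Take $z=\lam_l+\ii\eta$. Since $\eta/(4R^2+1)\le v\le1/\eta$, Lemma \ref{loop}
with a small fixed $\tau$ lets us assume $|Q|\le\min(1,v)$. We may also assume
$\|Z\|\le K$. Now $\im Q=\beta v\re s+\im q$ and $|\im q|\le Kv$, so
$|\re s|\le K+1$. Taking real parts,
\[
 \frac1n\sum_j(\phi_j-\phi_l)\re g_j\le L-\re q+Z_{ll}\re s
 \le L+1+\frac\beta2\big((\re s)^2-v^2\big)+K|\re s| .
\]
Thus $\frac\beta2v^2$ plus the sum in \eqref{logsum} is bounded in terms of $L$.
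This proves \eqref{logsum} and bounds $v$. Hence at most $2n\eta v\le C_0n\eta$
eigenvalues lie within $\eta$ of any given eigenvalue, and \eqref{wegner}
follows.
\end{proof}

For small fixed $\delta>0$ define
\[
 I=\{j:|j-i|\le\lceil\delta n\rceil\},\qquad k=|I|,\qquad
 \eta_I=\max_{j\in I}|\lam_j-\lam_i| .
\]
On $\cR_i(\kappa,\delta)$ we have $\eta_I\le k/(2\kappa n)\le2\delta/\kappa$.

\begin{prop}[The force is almost scalar]\label{flat}
There is $C_*=C_*(\kappa,L)$ such that for every sufficiently small fixed
$\delta$, the event
\[
 \cG=\big\{\|Z\|\le K,\ \ \|Z_I-Z_{ii}\|\le\eps\big\},\qquad
 \eps=\frac{C_*}{\log(1/\delta)},
\]
holds with exponentially high probability on $\cR_i(\kappa,\delta)$.
\end{prop}

\begin{proof}
In this proof $C$ does not depend on $\delta$. Use Lemma \ref{apriori} with
$\eta=\delta$ and $l=i$, and write $d_j=\lam_j-\lam_i$. For
$\delta^{2/3}n\le|j-i|\le\delta^{1/3}n$, the definition of
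$\cR_i(\kappa,\delta)$ and \eqref{wegner} give
\begin{equation}\label{dj}
 \delta\le\frac{\delta^{2/3}}{2C_0}\le|d_j|\le\frac{|j-i|}{\kappa n}
 \le\frac{\delta^{1/3}}\kappa .
\end{equation}
For such $j>i$, the $j$-th term of \eqref{logsum}, including the factor $1/n$, is
at least $\kappa(\phi_j-\phi_i)/(2(j-i))$. The sum of $1/(j-i)$ over this range
is at least $\frac14\log(1/\delta)$. All other terms are nonnegative, so some
$j_+>i$ in the range has $\phi_{j_+}-\phi_i\le C/\log(1/\delta)$. Arguing in the
same way to the left of $i$, we find $j_-<i<j_+$ which satisfy \eqref{dj} and
\begin{equation}\label{anchors}
 Z_{j_+j_+}\ge Z_{ii}-\frac C{\log(1/\delta)},\qquad
 Z_{j_-j_-}\le Z_{ii}+\frac C{\log(1/\delta)} .
\end{equation}

Now let $x\in\F^I$ be a unit vector and let $j\notin I$. The reflection
$\Gamma=1-(x-e_j)(x-e_j)^*$ exchanges $x$ and $e_j$. Let $D$ agree with
$\Lambda-\lam_i$ on $I$ and vanish elsewhere, so that $\|D\|=\eta_I$. Then
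\[
 \Gamma\Lambda\Gamma^*-\Lambda=d_j(xx^*-e_je_j^*)+(\Gamma D\Gamma^*-D),\qquad
 \|\Gamma D\Gamma^*-D\|_1\le5\eta_I .
\]
Apply Lemma \ref{swap} with $t=10k$ to every $j\notin I$ and every $x$ in the
net. The total failure probability is at most $ne^{-5k}$. When $\|Z\|\le K$ we
obtain
\[
 d_j(x^*Zx-Z_{jj})\ge-5K\eta_I-L(2d_j^2+25\eta_I^2)-\frac{10k}n
 \ge-C(\delta+d_j^2).
\]
For $j=j_+$ this gives $x^*Zx\ge Z_{j_+j_+}-C\delta^{1/3}$, by \eqref{dj}. For
$j=j_-$ it gives $x^*Zx\le Z_{j_-j_-}+C\delta^{1/3}$. By \eqref{anchors} we get
$|x^*Zx-Z_{ii}|\le C/\log(1/\delta)$ on the net, which proves the proposition.
\end{proof}

\section{Fluctuation of the eigenvectors}

Let $\mathbb S$ be $SO(k)$ or $SU(k)$, acting on the columns indexed by $I$. Give
it the Riemannian distance $d$ induced by the Hilbert--Schmidt norm. Its Ricci
curvature is $\beta(k+2)/4-1$, which is at least $k/8$ for $k\ge4$
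\cite[Appendix F]{AGZ}.

Let $\cF$ be the $\sigma$-field generated by $\lam$ and the coset $U\mathbb S$,
and write $\P_\cF,\E_\cF$ for conditioning on $\cF$. By \eqref{weyl}, the
conditional density of $U$ on its coset is proportional to $p(U\Lambda U^*)$.

Choose $\delta_1$ so small that, for all $\delta\le\delta_1$, Proposition
\ref{flat} applies and $2L\delta/\kappa\le\eps\le\kappa/128$. For
$\delta\le\delta_1$, let $\cR^*$ be the event that $\cR_i(\kappa,\delta)$ holds,
that \eqref{wegner} holds with $\eta=\delta/(2C_0)$, and that
$\P_\cF(\cG)\ge3/4$. This event belongs to $\cF$. By Markov's inequality it has
exponentially high probability on $\cR_i(\kappa,\delta)$. On $\cR^*$,
\begin{equation}\label{sep}
 |\lam_j-\lam_i|\ge\delta/(2C_0)\qquad\text{for }j\notin I .
\end{equation}

We use the Riemannian Pr\'ekopa--Leindler inequality
\cite[Theorem 1.4]{CMS} in the following form. Let a compact connected manifold
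have Ricci curvature at least $\varkappa$. Suppose that $f_0,f_1,h\ge0$ satisfy
\[
 h(z)\ge e^{-\varkappa d(x,y)^2/8}\sqrt{f_0(x)f_1(y)}
\]
whenever $z$ is the midpoint of a minimal geodesic from $x$ to $y$. Then
$(\int h)^2\ge\int f_0\int f_1$.

Deducing concentration from such an inequality is an idea of Maurey \cite{Ma}.
Here we have no curvature bound for the weighted measure on the whole coset. The
point of the next proof is that control of the force at one endpoint of the
geodesic is enough.

\begin{prop}[Concentration of eigenvectors]\label{conc}
On $\cR^*$ the following hold, with absolute constants $C,c$.

(i) If $A_0,A_1$ are subsets of the coset at distance at least $r$, and
$A_0\subset\cG$, then $\P_\cF(A_0)\P_\cF(A_1)\le e^{-kr^2/64}$.

(ii) Suppose $|F(U')-F(U)|\le\gamma|U'-U|$ for all $U\in\cG$ and all $U'$ in the
coset. Then
\[
 \P_\cF\big(|F-\E_\cF F|>t\gamma/\sqrt k\big)\le Ce^{-ct^2}.
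\]
\end{prop}

\begin{proof}
Let $U\in\cG$, and let $Ue^{tY}$, $0\le t\le1$, be a minimal geodesic of length
$|Y|$. Put $D_t=e^{tY}De^{-tY}$, with $D$ as in the proof of Proposition
\ref{flat}. Along the geodesic the matrix is $W+U(D_t-D)U^*$. Call its potential
$V_t$. We have $|D_t-D|\le2t\eta_I|Y|$ and
$\|\partial_t^2D_t\|_1\le4\eta_I|Y|^2$. Therefore
\[
 \big\|D_{1/2}-\tfrac12(D_0+D_1)\big\|_1\le\tfrac12\eta_I|Y|^2 .
\]
The matrix on the left is supported on $I\times I$ and has trace zero. When
pairing it with $Z$, we may therefore replace $Z$ by $Z_I-Z_{ii}$. Apply
\eqref{taylor} at the base point $U$, as an upper bound for $V_{1/2}$ and as a
lower bound for $V_1$. This gives
\[
 n\Big(V_{1/2}-\frac{V_0+V_1}2\Big)\le\frac{n\eta_I}2(\eps+3L\eta_I)|Y|^2
 \le\frac{k\eps}{\kappa}|Y|^2\le\frac k{128}|Y|^2 .
\]
Let $\pi$ be the conditional density. The Pr\'ekopa--Leindler inequality applies
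with $\varkappa=k/8$, $f_0=\pi\one_{A_0}$, $f_1=\pi\one_{A_1}$ and
$h=e^{-kr^2/128}\pi$. This proves (i).

For (ii), we may assume that $F$ is real. Let $M$ be a conditional median. The
set $A_0=\cG\cap\{F\le M\}$ has conditional probability at least $1/4$. Since
$|U'-U|\le d(U,U')$, its distance from $\{F\ge M+\gamma r\}$ is at least $r$. By
(i), the latter set has probability at most $4e^{-kr^2/64}$. The lower tail is
the same, and integrating the tails lets us replace $M$ by the mean.
\end{proof}

We record two elementary facts. First, let $B$ be a map into $\cH_n$ which is
$\gamma$-Lipschitz for the Hilbert--Schmidt norm. If $U'=U\Gamma$ with
$\Gamma\in\mathbb S$, then $W$ changes by at most $2\eta_I|\Gamma-1|$ in that
norm. Hence
\begin{equation}\label{lip}
 \tB(U')=\Gamma^*\big(\tB(U)+\mathcal E\big)\Gamma,\qquad
 |\mathcal E|\le2\gamma\eta_I|U'-U| .
\end{equation}
In particular $|\tB(U')-\tB(U)|\le2(\|\tB(U)\|+\gamma\eta_I)|U'-U|$. This applies
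to observables, and to $B=\nabla V$ with $\gamma=L$.

Second, changing the signs of two columns in $I$ preserves both $W$ and the
coset. So, for deterministic $w$,
\begin{equation}\label{sign}
 \E_\cF\,u_a^*w=0,\qquad \E_\cF\tB_{ab}=0\qquad(a\in I,\ b\ne a).
\end{equation}

The diagonal means are controlled by the next identity. It is a static
counterpart of the eigenvector moment flow of \cite{BY}.

\begin{lem}[Rotation identity]\label{rot}
Let $B$ be $\gamma$-Lipschitz and let $a\ne b$ be in $I$. On $\cB$,
\[
 \Big|\E_\cF(\tB_{aa}-\tB_{bb})
 -\frac{2n}\beta(\lam_b-\lam_a)\re\E_\cF Z_{ab}\tB_{ba}\Big|
 \le\gamma|\lam_a-\lam_b| .
\]
\end{lem}

\begin{proof}
Take $\alpha=1$ if $\beta=1$, and $\alpha\in\{1,\ii\}$ if $\beta=2$. Put
\[
 Y=\alpha e_ae_b^*-\bar\alpha e_be_a^*,\qquad
 T=\alpha e_ae_b^*+\bar\alpha e_be_a^* .
\]
Then $[Y,\Lambda]=(\lam_b-\lam_a)T$ and $[Y,T]=2(e_ae_a^*-e_be_b^*)$. Along
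$Ue^{tY}$ we have $\dot V=(\lam_b-\lam_a)\Tr ZT$. Also, almost everywhere,
$\partial_t\tB=[\tB,Y]+\mathcal E$ with
$|\mathcal E|\le\sqrt2\gamma|\lam_b-\lam_a|$.

Integration by parts on the coset gives $\E_\cF\dot F=n\E_\cF F\dot V$. For
$F=\Tr\tB T$ this reads
\[
 2\E_\cF(\tB_{aa}-\tB_{bb})+\E_\cF\Tr\mathcal ET
 =n(\lam_b-\lam_a)\E_\cF(\Tr ZT)(\Tr\tB T).
\]
Here $|\Tr\mathcal ET|\le2\gamma|\lam_a-\lam_b|$. Sum over the $\beta$ values of
$\alpha$, and use $\sum_\alpha(\Tr ZT)(\Tr\tB T)=4\re Z_{ab}\tB_{ba}$.
\end{proof}

\begin{lem}[Equidistribution]\label{cov}
There is $C$, independent of $\delta\le\delta_1$, such that on $\cR^*$, for
deterministic $w$ and all $a\in I$,
\[
 \Big|k\,\E_\cF|u_a^*w|^2-|P_Iw|^2\Big|\le C\eps|P_Iw|^2 .
\]
\end{lem}

\begin{proof}
Let $y=(u_b^*w)_{b\in I}$. Its length $|y|=|P_Iw|$ is constant on the coset.
Apply Lemma \ref{rot} to $B=ww^*$, with $\gamma=0$, and sum over $b\in I$. We get
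\[
 k\E_\cF|y_a|^2-|y|^2=\frac{2n}\beta\re\E_\cF\,\bar y_aF,\qquad
 F=e_a^*(Z_I-\zeta)(\Lambda_I-\lam_a)y .
\]
The function $F$ does not depend on the scalar $\zeta$. It changes sign with
$u_a$ and does not depend on the signs of the other columns, so $\E_\cF F=0$.

For $U\in\cG$ choose $\zeta=Z_{ii}(U)$. Under $U'=U\Gamma$ the vector $y$ becomes
$\Gamma^*y$. By \eqref{lip},
\[
 |F(U')-F(U)|\le(6\eps\eta_I+4L\eta_I^2)|y|\,|U'-U|
 \le10\eps\eta_I|y|\,|U'-U| .
\]
Proposition \ref{conc} gives $\E_\cF|F|^2\le C(\eps\eta_I|y|)^2/k$. With
\eqref{sign} it also gives $\E_\cF|y_a|^2\le C|y|^2/k$. We conclude by the
Cauchy--Schwarz inequality and $n\eta_I\le k/\kappa$.
\end{proof}

\section{Proof of thermalization}

In this section $\delta=\delta_1$, so $k$ is comparable to $n$. We will take
$\delta_0\le\delta_1$, so that $\cR_i\subset\cR_i(\kappa,\delta_1)$. The next
proof works on the larger event.

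\begin{proof}[Proof of Theorem \ref{eth}]
Work on $\cR^*$. The function $w^*u_i$ is $1$-Lipschitz on the coset and has
conditional mean zero. So Proposition \ref{conc} gives the first bound.

Let $B$ be an observable, or let $B=\nabla V$. By \eqref{lip} and Proposition
\ref{conc}, for deterministic unit vectors $x,x'$,
\begin{equation}\label{subg}
 \P_\cF\big(|x^*\tB x'-\E_\cF x^*\tB x'|>t/\sqrt n\big)\le Ce^{-ct^2}.
\end{equation}
With \eqref{sign}, this proves the second bound and shows that
\begin{equation}\label{second}
 \E_\cF|\tB_{ab}|^2+\E_\cF|Z_{ab}|^2\le C/n\qquad(a\in I,\ b\ne a).
\end{equation}
Lemma \ref{rot} and the Cauchy--Schwarz inequality now give
\begin{equation}\label{meanlip}
 |\E_\cF(\tB_{aa}-\tB_{bb})|\le C|\lam_a-\lam_b|\qquad(a,b\in I).
\end{equation}
Together with \eqref{subg}, this is the third bound for $j\in I$. For $j\notin I$
it follows from \eqref{sep} and the bound on $\|B\|$. The probability $e^{-cn}$
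of leaving $\cR^*$ can be absorbed, since \eqref{eth1} is trivial for
$t>2\sqrt n$.

Finally let $B$ be deterministic, and let $a,b\in I$. We use the standard passage
from concentration to a Hanson--Wright inequality; compare \cite{Ad}. For
$F=u_a^*Bu_b$ and $r=d(U,U')$,
\[
 |F(U')-F(U)|\le(|Bu_a|+|Bu_b|)\,r+|B|r^2 .
\]
Applying Proposition \ref{conc} to the rows of $B$ gives
$\E_\cF|Bu_a|^2\le C|B|^2/n$. Hence the part of $\cG$ on which
$|Bu_a|+|Bu_b|\le C|B|/\sqrt n$ has conditional probability at least $2/3$, if
$C$ is large.

Use this set in place of $\cG$ in the median argument of Proposition
\ref{conc}(ii), with $r=\sqrt{t/n}$. We obtain
\[
 \P_\cF\big(|F-\E_\cF F|>t|B|/n\big)\le Ce^{-ct}.
\]
So $\E_\cF|\tB_{ab}|^2\le C|B|^2/n^2$ for $a\ne b$. Lemma \ref{rot}, with
$\gamma=0$, then gives \eqref{meanlip} with the extra factor $|B|/\sqrt n$. The
claimed bounds are trivial for $t>2n$, so the term $e^{-cn}$ is again absorbed.
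\end{proof}

Applied to $B=\nabla V$, the same proof shows that on $\cR_i(\kappa,\delta_1)$,
outside probability $e^{-c\sqrt n}$, we have $\|Z\|\le K$ and
\begin{equation}\label{Zlip}
 |Z_{jj}-Z_{ii}|\le C_1|\lam_j-\lam_i|+n^{-1/4}\qquad\text{for all }j .
\end{equation}
This carries the macroscopic spacing bound down to small scales.

\begin{prop}[Local spacing]\label{spacing}
There are $\delta_0\le\delta_1$ and $C,c>0$, depending only on $\kappa,L,R$, such
that on $\cR_i=\cR_i(\kappa,\delta_0)$, outside probability $e^{-c\log^2n}$,
\[
 |\lam_j-\lam_i|\le C\,\frac{|j-i|+\log n}n\qquad\text{for all }j .
\]
\end{prop}

\begin{proof}
Assume \eqref{Zlip}, and assume the conclusion of Lemma \ref{loop} with
$\eta_*=\log n/n$ and a small fixed $\tau$. Put $S=s+Z_{ii}/\beta$. Then
\begin{equation}\label{S2}
 \frac\beta2S^2=Q-r+\frac{Z_{ii}^2}{2\beta},\qquad
 r(z)=\frac1n\sum_j(Z_{jj}-Z_{ii})g_j(z).
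\end{equation}

{\it Upper bound.} Let $v^*$ be the maximum of $v(\lam_i+\ii y)$ over
$\eta_*\le y\le1$. For $z=\lam_i+\ii y$ in this range,
\[
 \frac1n\sum_j|g_j(z)|\le C+C\int_y^1v(\lam_i+\ii y')\frac{dy'}{y'}
 \le C(1+v^*)\log n .
\]
So \eqref{Zlip} gives $|r|\le C_1+o(1)(1+v^*)$. By \eqref{S2},
$(v^*)^2\le C+(C\tau+o(1))(1+v^*)^2$. Hence $v^*\le C_2$, where $C_2\ge1$ is
independent of $\delta_0$ and of small $\tau$.

{\it Lower bound.} Put $M=64C_2/\kappa$, $\eta_0=2\delta_0/\kappa$ and
$z_0=\lam_i+\ii\eta_0$. On $\cR_i$ at least $2\delta_0n$ eigenvalues lie within
$\eta_0$ of $\lam_i$, so $v(z_0)\ge\kappa/2$. Let $z=\lam_i\pm My+\ii y$ with
$\eta_*\le y\le\eta_0$, and take $\delta_0$ so small that $M\eta_0\le1$. We have
\[
 |g_j(z)|\le(1+M)|g_j(\lam_i+\ii y)|,\qquad
 |\lam_j-\lam_i|\,|g_j(z)|\le1+M .
\]
Therefore $|Q(z)|+|Q(z_0)|\le C_M\tau$. Since
$g_j(z)-g_j(z_0)=(z-z_0)g_j(z)g_j(z_0)$, \eqref{Zlip} also gives
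\[
 |r(z)-r(z_0)|\le C_M\frac{\eta_0}n\sum_j|g_j(z_0)|+o(1)
 \le C_M\sqrt{C_2\eta_0}+o(1).
\]
Choose $\tau$ and $\delta_0$ so small that \eqref{S2} yields
$|S(z)^2-S(z_0)^2|\le\kappa^2/16$. As $|S(z)+S(z_0)|\ge v(z_0)\ge\kappa/2$, we
get $|S(z)-S(z_0)|\le\kappa/8$. Hence $v(z)\ge\kappa/4$.

{\it Counting.} The eigenvalues at distance at least $My$ from $\re z$ contribute
to $v(z)$ at most
\[
 \frac2M\,v(\re z+\ii My)\le\frac{8C_2}M=\frac\kappa8 .
\]
Every other eigenvalue contributes at most $1/(ny)$. So each of the intervals
$(\lam_i-2My,\lam_i)$ and $(\lam_i,\lam_i+2My)$ contains at least $\kappa ny/8$
eigenvalues. This proves the claim for $|j-i|\le\delta_0n/4$. For the other $j$
it follows from $\|W\|\le R$.
\end{proof}

\section{Proof of rotation invariance and Gaussian fluctuations}

\begin{proof}[Proof of Theorem \ref{haar}]
We may assume $\ell\le n^{1/3}$. Take $\delta=\delta_1$, so that $J\subset I$.
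Let $\mathbb S_J\subset\mathbb S$ be the special orthogonal or special unitary
group of $J$. The law of $(\lam,U)$ is unchanged when one column is multiplied by
a uniform sign or phase. We may therefore take $\Gamma$ to be Haar distributed on
$\mathbb S_J$.

Let $h$ be the density of $U$ with respect to Haar measure on $U\mathbb S_J$,
given $\lam$ and this coset. Replacing $U$ by $U\Gamma$ replaces $h$ by $1$. The
derivative of $\log h$ in the direction $Y$ is $-n\Tr([\Lambda,Z]Y)$. Hence
\[
 |\nabla\log h|^2\le n^2\omega^2\sum_{a\ne b\in J}|Z_{ab}|^2,\qquad
 \omega=\max_{a,b\in J}|\lam_a-\lam_b| .
\]
The Ricci curvature of $\mathbb S_J$ is at least $\ell/8$. Pinsker's inequality
and the Bakry--\'Emery log-Sobolev inequality \cite[Section 4.4]{AGZ} give
\[
 \Big(\int|h-1|\Big)^2\le2\int h\log h\le\frac C\ell\int|\nabla\log h|^2h .
\]
On the $\cF$-measurable event $\cR^*\cap\{\omega\le C\ell/n\}$, take $\E_\cF$ and
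use \eqref{second}. The right side is then at most
\[
 \frac C\ell\cdot n^2\cdot\frac{\ell^2}{n^2}\cdot\frac{\ell^2}n
 =\frac{C\ell^3}n .
\]
By Proposition \ref{spacing}, the rest of $\cR_i$ has probability at most
$2e^{-c\log^2n}$. This proves \eqref{tv}.

For sharpness, let $G_1,G_2$ be independent with density proportional to
$e^{-\beta n|H|^2/4}$. Put $A=G_2/\sqrt2$ and $W=A+G_1/\sqrt2$. Given $A$, the
matrix $W$ satisfies Condition ${\bf C_1}$ with $L=\beta$. Unconditionally $W$ is
a GOE or GUE matrix. So $\P(\cR_i)\to1$ for $R=3$ and small $\kappa$. Moreover
$A=(W+G')/2$, where $G'=(G_2-G_1)/\sqrt2$ is independent of $W$.

Let $D$ be the traceless part of $\Lambda_J$. By the local semicircle law
\cite{EYY}, $|D|^2\ge c\ell^3/n^2$ with probability tending to one. Thus
$n|D|^2\to\infty$. Consider
\[
 T(\lam,U)=\frac{\Tr D\,(U^*AU)_J}{|D|^2}.
\]
In both $T(\lam,U)$ and $T(\lam,U\Gamma)$, the contribution of $G'$ is
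conditionally a centered Gaussian of variance $O(1/(n|D|^2))$. The contribution
of $W$ to $T(\lam,U)$ is $1/2$. Its contribution to $T(\lam,U\Gamma)$ is
$\Tr(D\Gamma^*D\Gamma)/(2|D|^2)$. This has mean zero and, by the Poincar\'e
inequality on $\mathbb S_J$, variance $O(1/\ell)$.

So $T(\lam,U)\to1/2$ and $T(\lam,U\Gamma)\to0$ in probability. These limits, and
$\P(\cR_i)\to1$, then also hold conditionally on a suitable deterministic
sequence of sources $A$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{gauss}]
The function $F$ in \eqref{tv} may include any bounded function of $\lam$ as a
factor. Theorem \ref{haar} therefore compares laws conditional on $\lam$.

(i) Let $J'=\{i,\dots,i+\lfloor n^{1/4}\rfloor-1\}$. After a Haar rotation of
$J'$, the vector $(u_a^*w)_{a\in J'}/|P_{J'}w|$ is uniform on the sphere and
independent of $\lam$. By Theorem \ref{haar}, the claim holds with $J'$ in place
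of $J$. It remains to prove that, in probability on $\cR_i$,
\begin{equation}\label{ratio}
 \frac{|P_Jw|^2}{|J|}\Big/\frac{|P_{J'}w|^2}{|J'|}\longrightarrow1 .
\end{equation}
By Proposition \ref{spacing} there is a constant $\kappa'>0$ such that, for every
small fixed $\delta$, the event $\cR_i(\kappa',\delta)$ holds with probability
$1-o(1)$ on $\cR_i$. Apply Section 3 with $\kappa'$ and $\delta$. For large $n$
we have $J,J'\subset I$.

The function $|P_Jw|$ is $|P_Iw|$-Lipschitz on the coset. Its conditional
variance is thus at most $C|P_Iw|^2/k$. By Lemma \ref{cov}, its conditional
second moment is $(1+O(\eps))|J|\,|P_Iw|^2/k$. Since $|J|\to\infty$,
\[
 \frac{|P_Jw|^2}{|J|}=\big(1+O(\eps)+o(1)\big)\frac{|P_Iw|^2}k
\]
in probability. The same holds for $J'$. As $\delta\to0$ we have $\eps\to0$, and
\eqref{ratio} follows.

(ii) Return to $\kappa$ and $\delta=\delta_1$. Let $x\in\F^J$ be a unit vector.
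By \eqref{sign}, \eqref{meanlip} and Proposition \ref{spacing}, the mean
$\E_\cF x^*\tB x$ is within $C\ell/n$ of $\E_\cF\tB_{ii}$. Use \eqref{subg} with
$t=C\sqrt\ell$ on a net. With probability $1-o(1)$ on $\cR_i$ we get
$\|\tB_J-b\|\le C\sqrt{\ell/n}$. So the traceless matrix
$M=\sqrt n(\tB_J-b)/\ell$ satisfies
\[
 \|M\|\le C\ell^{-1/2},\qquad |M|=\sigma\le C .
\]
By Theorem \ref{haar} we may replace $U$ by $U\Gamma$. This changes $W$ by at
most $2\omega\sqrt\ell\le C\ell^{3/2}/n=o(n^{-1/2})$ in Hilbert--Schmidt norm.
Hence $\sigma$ changes by $o(1)$, and $\sqrt n(\tB_J-b)$ becomes
$\ell\,\Gamma^*M\Gamma+o(1)$.

Condition on $(\lam,U)$. We may assume that $M$ is diagonal, with entries $m_r$.
The first $m$ columns of $\Gamma$ have the law of $N(N^*N)^{-1/2}$, where $N$ is
an $\ell\times m$ standard Gaussian matrix. Call its rows $\xi_r^*$. Since
$N^*N/\ell\to1$ and $\Tr M=0$, the corner is, up to $o(1)$ in probability,
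\[
 N^*MN=\sum_rm_r(\xi_r\xi_r^*-1).
\]
We have $\sum_rm_r^2=\sigma^2$ and $\sum_r|m_r|^3\le C\ell^{-1/2}$. The matrix
$\xi_r\xi_r^*-1$ has the same covariance as $G$. Lyapunov's central limit theorem
finishes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{porter}]
For small $\kappa$ we have $\P(\cR_i)\to1$. Fix a small $\theta>0$ and let
$J=\{j:|j-i|\le\theta n\}$. Then $n|P_Jw|^2/|J|$ converges in probability to
$\mu^w(\mathcal I_\theta)/\mu(\mathcal I_\theta)$, where $\mathcal I_\theta$ is
the interval with $\mu$-mass $\theta$ on each side of $E$. This ratio tends to
$\rho^w(E)/\rho(E)$ as $\theta\to0$. Let $\theta=\theta_n\to0$ sufficiently
slowly, and apply Theorem \ref{gauss}(i).
\end{proof}

\end{document}
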